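# Learning Smooth Operators from Non-Isotropic Inputs: An Exact Threshold for the Curse of Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an operator between Hilbert spaces takes super-polynomially many samples under any finite smoothness, whereas holomorphy allows algebraic rates. In this paper, we locate the transition. For operators whose $n$-th Fréchet derivative is bounded by $L^n(n!)^\gamma$ with $\gamma>1$, the minimax risk decays algebraically if and only if the input spectrum satisfies $\lambda_i=O(i^{-(2\gamma-1)})$. Sufficiency holds for all subgaussian inputs, with an estimator that knows nothing about their law. Necessity holds for Gaussian inputs, even with scalar outputs and noiseless adaptive queries. The proofs rest on coverings of ellipsoids and on operator norms of tensors. For $\lambda_i\asymp i^{-\tau}$, we apply our bounds to obtain: *i)* the rates on both sides of the threshold, including the exact exponent $(\tau-1)/(2\tau)$ on the smooth side, *ii)* the exact logarithmic exponent for every integer order of smoothness.

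## 1 Introduction

Regression with an infinite-dimensional covariate arises in functional data analysis and, under the name of operator learning, in the construction of surrogates for differential equations. Let $\mathcal X,\mathcal Y$ be real separable Hilbert spaces, with $\dim\mathcal X=\infty$ and $q=\dim\mathcal Y\in\{1,2,\dots,\infty\}$. We observe $y_j=F(x_j)+\xi_j$ for $j=1,\dots,m$. The inputs are *i.i.d.* with law $\mu$. The noises are *i.i.d.* centered Gaussians, independent of the inputs, with $0<\mathbb E\|\xi_j\|^2\le1$. For a class $\mathcal F$ of operators, the quantity of interest is:

$$\inf_{\hat F}\ \sup_{F\in\mathcal F}\ \mathbb E\,\|\hat F-F\|_{L^2(\mu;\mathcal Y)}.\tag{1}$$

Two regimes are well documented (see Brugiapaglia et al., 2026). For holomorphic operators, (1) decays as a power of $m$ (Cohen and DeVore, 2015; Adcock, Dexter and Moraga, 2024; Hoang et al., 2026). For Lipschitz or finitely differentiable operators it does not, however fast the input spectrum decays. This is the *curse of sample complexity* (Kovachki et al., 2024; Adcock, Griebel and Maier, 2024; Adcock, Maier and Parhi, 2025).

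Adcock, Griebel and Maier (2024) observe that the first class is too small for applications and that the second may be too large, and they ask for classes in between. This raises the question that we answer here: *how much smoothness removes the curse?*

### 1.1 Theoretical Contributions

We bound (1) for classes defined by a growth condition on the derivatives. This extends earlier work in three ways. *i)* The same bounds cover finite smoothness, analyticity and the range between them. *ii)* Our condition for algebraic rates is necessary and sufficient, with no regularity assumption on the spectrum. *iii)* These rates require neither independent coordinates nor knowledge of the covariance.

For a multilinear map $T$, let $\|T\|_{\rm op}$ be the supremum of $\|T[v_1,\dots,v_n]\|$ over unit vectors. If $T$ is symmetric, it is enough to take $v_1=\dots=v_n$ (Banach, 1938), and we then write $T[v^n]$.

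**Definition 1 (Smoothness Classes).** Let $M=(M_n)_{n\ge0}$ be a positive sequence with $M_0=1$ and $M_1<\infty$, such that $M_n/\sqrt{n!}$ is log-convex. It may equal $+\infty$ from some index on. The class $\mathcal F_M$ consists of the maps $F:\mathcal X\to\mathcal Y$ that, whenever $M_n<\infty$, are $n$ times continuously Fréchet differentiable with $\sup_x\|D^nF(x)\|_{\rm op}\le M_n$. We set:

$$\varphi_M(t)=\inf_{n\ge0}\frac{M_n\,t^n}{\sqrt{n!}}.$$

The *Gevrey class* $\mathcal G_{\gamma,L}$, for $\gamma\ge1$ and $L>0$, has $M_n=L^n(n!)^\gamma$. The class $\mathcal C^s$, for an integer $s\ge1$, has $M_n=n!$ for $n\le s$ and $M_n=\infty$ afterwards.

Operators in $\mathcal G_{1,L}$ are analytic, while for $\gamma>1$ the class contains bump functions.

Throughout, $\Sigma$ is a trace-class operator with eigenbasis $(e_i)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sigma_i=\sqrt{\lambda_i}$. We take the next two notions from Even and Massoulié (2021), who state them in finite dimension.

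**Definition 2 (Subgaussian Law and Effective Dimension).** A law $\mu$ is $\Sigma$-subgaussian if $\mu(|\langle x,v\rangle|>t)\le2\exp\big(-t^2/(2\langle v,\Sigma v\rangle)\big)$ for all $v\ne0$ and $t>0$. For $r\ge1$, let $d_{\rm eff}(r)=\sum_i(\lambda_i/\lambda_1)^{1/r}$.

We write $R_m(\mathcal F)$ for (1) with $\mu=\mathcal N(0,\Sigma)$. We write $R_m^*(\mathcal F)$ when the supremum also runs over all $\Sigma$-subgaussian laws, so that $R_m\le R_m^*$. A rate is *algebraic* if it is $O(m^{-c})$ for some $c>0$.

**Ellipsoids and Tensors:** With $m$ samples, one can resolve about $k=\ln m$ coordinates. For a power-law spectrum, covering the corresponding ellipsoid gives $e^{O(k)}$ cells of radius $\rho\approx\sigma_k\sqrt k$. On each cell, a Taylor expansion of order $k$ has error at most $(L\rho k^{\gamma-1})^k$. This is exponentially small when $\lambda_k$ is below a multiple of $k^{-(2\gamma-1)}$. The Taylor tensors have infinitely many entries, but we show that $e^{O(k)}$ of them suffice. For the converse, we use a tensor product of $k$ circles. It spans $2^k$ directions, yet its $n$-th derivative grows only like $\sqrt{n!}$.

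### 1.2 Applications to Power-Law Spectra

Assume here that $\lambda_i\asymp i^{-\tau}$ with $\tau>1$, as for Matérn fields.

**Gevrey Operators.** Gevrey regularity has been established for solution maps of elliptic problems by Chernov and Lê (2024) and Harbrecht et al. (2024). In that literature, it gives sufficient conditions for dimension-independent quadrature on product domains. We determine the statistical rates: they are stretched exponential in $\ln m$ for $\gamma>(\tau+1)/2$, and equal to the analytic rate, up to $m^{o(1)}$, for $\gamma<(\tau+1)/2$.

**Finite Smoothness.** Adcock, Maier and Parhi (2025) place the Lipschitz risk between $e^{-C\sqrt{\ln m}}$ and $(\ln m/\ln\ln m)^{-(\tau-1)/2}$, and obtain bounds of the same kind under higher smoothness. Liu (2026) found the sharp Lipschitz rates for Gaussian and uniform product measures. We find the exponent for every integer $s$. For Gaussian inputs and $q=\infty$, the risk is of order $(\ln m)^{-s\tau/2}$.

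**Organization of the paper.** Section 2 states the threshold and three general risk bounds. Section 3 presents the tools behind the upper bounds. Sections 4 and 5 treat the two applications. All proofs are in the appendices. Constants $c,C>0$ may change from line to line.

## 2 Main Theoretical Results

### 2.1 The Threshold

**Theorem 1 (Threshold for Algebraic Rates).** *Let $\gamma>1$ and $L>0$. For every $\Sigma$ and every output dimension $q$, the following are equivalent:*

*(a) $\sup_i i^{2\gamma-1}\lambda_i<\infty$;*

*(b) $R_m^*(\mathcal G_{\gamma,L})$ is algebraic;*

*(c) $R_m(\mathcal G_{\gamma,L})$ is algebraic.*

*If (a) fails, no algebraic rate under $\mathcal N(0,\Sigma)$ is possible, even with noiseless, adaptive and randomized queries.*

**Remark 1.** Condition (a) holds if $d_{\rm eff}(2\gamma-1)<\infty$, and it implies $d_{\rm eff}(r)<\infty$ for all $r<2\gamma-1$. The critical Gevrey order is thus $(1+r^*)/2$, where $r^*=\sup\{r:d_{\rm eff}(r)<\infty\}$. For Brownian inputs in $L^2[0,1]$, it equals $3/2$.

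### 2.2 Risk Bound Without Independence

**Theorem 2 (Subgaussian Upper Bound).** *For every $M$ and $m$, there is an estimator $\hat F$, depending on neither $\mu$ nor $\Sigma$, with the following property. Assume that $\lambda_i\le\Lambda i^{-\tau}$ with $\tau>1$. Let $\beta=(\tau-1)/2$ and $\delta\in(0,\beta)$. Take integers $1\le n\le k$ and $J\ge0$ with $M_n<\infty$, and a real $u\ge k$. For a constant $C=C(\Lambda,\tau,\delta)$, set:*

$$\rho=C\sqrt u\,k^{-\tau/2},\qquad N=e^{Ck}2^{(1+\delta)J},\qquad \varepsilon=\frac{M_n\rho^n}{n!}+2^{-(\beta-\delta)J}\sum_{l<n}\frac{M_l\rho^l}{l!}.\tag{2}$$

*Then, for every $\Sigma$-subgaussian $\mu$ and every $F\in\mathcal F_M$:*

$$\mathbb E\|\hat F-F\|_{L^2(\mu;\mathcal Y)}\le C\Big(\varepsilon+e^{-u/2}+\sqrt{N/m}\Big).$$

### 2.3 Risk Bounds for Gaussian Inputs

**Theorem 3 (Gaussian Lower Bound).** *There is a universal $c>0$ such that, for every $\Sigma$, every $M$ and all positive integers $k,m$ with $2m\le e^{k/2}$:*

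$$R_m(\mathcal F_M)\ge c\,\min\Big(1,\sqrt{\tfrac{q}{k\ln(ek)}}\Big)\,\varphi_M(\sigma_k/2).$$

*The bound also holds for noiseless, adaptive and randomized queries.*

**Theorem 4 (Gaussian Upper Bound).** *Assume that $\lambda_i\le\Lambda i^{-\tau}$ with $\tau>1$. There are $c,C>0$, depending only on $(\Lambda,\tau)$, such that for every $M$ and all $m\ge m_0(\Lambda,\tau,M_1)$:*

$$R_m(\mathcal F_M)\le C\min\Big(1,\sqrt{\tfrac q{\ln m}}\Big)\,\varphi_M\big(C(\ln m)^{-\tau/2}\big)+Cm^{-c}.$$

**Remark 2.** When $\lambda_i\asymp i^{-\tau}$, both bounds evaluate $\varphi_M$ at a constant multiple of $(\ln m)^{-\tau/2}$. One function therefore describes the whole subalgebraic regime.

## 3 Results on Coverings of Ellipsoids and Symmetric Tensors

Theorem 2 comes from an approximation that is uniform on a set of high probability.

**Proposition 1 (Sparse Piecewise Taylor Approximation).** *In the setting of Theorem 2, there are a Borel set $E$ and a space $V$ of real functions vanishing outside $E$, with $\dim V\le N$, such that:*

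*i) $\mu(E^c)\le2e^{-u}$ for every $\Sigma$-subgaussian $\mu$;*

*ii) for every $F\in\mathcal F_M$, some $P\in V\otimes\mathcal Y$ satisfies $\sup_E\|F-P\|\le\varepsilon$.*

Theorem 4 needs Hilbert–Schmidt norms of derivatives, whereas Definition 1 controls operator norms. An entrywise comparison would lose the factorial below, and with it the right exponent.

**Lemma 1 (Non-Isotropic Comparison of Tensor Norms).** *Let $T:\mathcal X^n\to\mathcal Y$ be bounded, symmetric and multilinear. Let $S$ be a nonnegative operator, diagonal in $(e_i)$, with $\operatorname{Tr}S^2<\infty$. Then:*

$$\sum_{i_1,\dots,i_n}\|T[Se_{i_1},\dots,Se_{i_n}]\|^2\le\|T\|_{\rm op}^2\,\min\big(\operatorname{Tr}S^2,\ q\|S\|_{\rm op}^2\big)\,\frac{(\operatorname{Tr}S^2+2n\|S\|_{\rm op}^2)^{n-1}}{(n-1)!}.$$

To turn approximation into estimation, we use a leave-one-out argument in the manner of Forster and Warmuth (2002).

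**Lemma 2 (Linear Smoothers).** *Let $H=H(x_1,\dots,x_{m+1})$ be a measurable $(m+1)\times(m+1)$ matrix, equivariant under permutations of the points. Define $\hat F(x)=\sum_{j\le m}H_{m+1,j}(x_1,\dots,x_m,x)\,y_j$. If $\sup\|F\|\le1$ and $\mathbf F=(F(x_j))_{j\le m+1}$ for i.i.d. points of law $\mu$, then:*

$$\mathbb E\|\hat F-F\|_{L^2(\mu;\mathcal Y)}^2\le\frac6{m+1}\,\mathbb E\Big[\|H\mathbf F-\mathbf F\|^2+\|H\|_{\rm HS}^2\Big].$$

## 4 Gevrey Operators: Rates on Both Sides of the Threshold

In Sections 4 and 5, we assume that $\lambda_i\asymp i^{-\tau}$ with $\tau>1$.

### 4.1 The Algebraic Regime

**Proposition 2 (Exact Exponent).** *If $1\le\gamma<(\tau+1)/2$, then for all $L$ and $q$, both $R_m(\mathcal G_{\gamma,L})$ and $R_m^*(\mathcal G_{\gamma,L})$ equal:*

$$m^{-\frac{\tau-1}{2\tau}+o(1)}.$$

In this range, the exponent is not improved by analyticity, by independent coordinates, or by scalar outputs.

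### 4.2 The Critical and Subalgebraic Regimes

**Proposition 3 (Rates From the Threshold On).** *If $\gamma\ge(\tau+1)/2$ and $L\ge1$, then for all $q$ and all large $m$:*

$$-\ln R_m(\mathcal G_{\gamma,L})\asymp\Big(\frac{(\ln m)^{\tau}}{L^2}\Big)^{\frac1{2\gamma-1}},\qquad-\ln R_m^*(\mathcal G_{\gamma,L})\asymp\Big(\frac{(\ln m)^{\tau-1}}{L^2}\Big)^{\frac1{2\gamma-2}}.$$

*The implied constants depend only on $\gamma$ and $\Sigma$.*

At $\gamma=(\tau+1)/2$ the rate is still algebraic, but its exponent tends to zero as $L$ grows. For larger $\gamma$, Gaussian inputs are strictly easier than the worst subgaussian ones.

The critical Gevrey order is also the boundary among all the classes of Definition 1.

**Corollary 1 (Largest Classes with Algebraic Rates).** *$R_m(\mathcal F_M)$ is algebraic if and only if $M_n\le L^n(n!)^{(\tau+1)/2}$ for some $L$ and all $n$. The same holds for $R_m^*(\mathcal F_M)$.*

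## 5 Operators of Finite Smoothness

**Proposition 4 (Rates for $\mathcal C^s$).** *For every integer $s\ge1$ and all large $m$:*

$$c\min\Big(1,\sqrt{\tfrac q{\ln m\,\ln\ln m}}\Big)\le(\ln m)^{s\tau/2}R_m(\mathcal C^s)\le C\min\Big(1,\sqrt{\tfrac q{\ln m}}\Big),$$

*and $R_m^*(\mathcal C^s)\asymp(\ln m)^{-s(\tau-1)/2}$. The constants depend only on $s$ and $\Sigma$.*

The Gaussian rate is thus $(\ln m)^{-s\tau/2}$ for $q=\infty$. For fixed finite $q$ it is $(\ln m)^{-(s\tau+1)/2}$, up to a factor $\sqrt{\ln\ln m}$. The case $s=1$ corresponds to the Lipschitz problem settled by Liu (2026), and we claim nothing new for it.

## 6 Conclusion

Among classes defined by derivative bounds, the curse of sample complexity ends at a Gevrey order fixed by the input spectrum. For every summable power-law spectrum, this order is strictly larger than the analytic one.

Some questions remain. We have not removed the factor $\sqrt{\ln\ln m}$ in Proposition 4, nor identified the constants in Proposition 3. The estimator of Theorem 2 is not claimed to be efficient, although an explicit projection achieves the same bound when $(e_i)$, $\Lambda$ and $\tau$ are known. Finally, algebraic rates for non-differentiable operators, such as those of obstacle problems, must come from structure other than smoothness.

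## Appendix A. Upper Bound for Subgaussian Inputs

We write $x^{(i)}=\langle x,e_i\rangle$. We use repeatedly that the unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(1+2/\eta)^d$. The supremum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net.

### A.1 Proof of Proposition 1

Piecewise Taylor approximation goes back to Kolmogorov and Tikhomirov (1959). Steps 3 and 4 adapt it to infinitely many variables.

**Step 1: the set $E$.** Let $B_0=\{1,\dots,k\}$ and $B_j=\{2^{j-1}k+1,\dots,2^jk\}$ for $j\ge1$. Put $z_i=x^{(i)}i^{\tau/2}/\sqrt\Lambda$, and define:

$$E=\big\{x:\ \|z_{B_j}\|^2\le32\cdot2^ju\ \text{ for all }j\ge0\big\}.$$

For a unit vector $v$ supported on $B_j$, we have $\mu(|\langle z,v\rangle|>t)\le2e^{-t^2/2}$. A $1/2$-net gives $\mu(\|z_{B_j}\|>t)\le2\cdot5^{|B_j|}e^{-t^2/8}$. Since $|B_j|\le2^ju$, we get $\mu(E^c)\le\sum_je^{-2^ju}\le2e^{-u}$.

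Set $\rho_0^2=2^{\tau+5}\Lambda uk^{-\tau}$. Every $x\in E$ satisfies:

$$\sum_{i\le k}(i/k)^\tau(x^{(i)})^2\le\rho_0^2,\qquad\|x_{B_j}\|\le\rho_02^{-\beta j}\quad(j\ge1).$$

**Step 2: covering the ellipsoid.** The first inequality defines an ellipsoid $\mathcal E\subset\mathbb R^k$ with semi-axes $\rho_0(k/i)^{\tau/2}\ge\rho_0$. Take a maximal $\rho_0$-separated subset of $\mathcal E$. The open balls of radius $\rho_0/2$ around its points are disjoint and lie in $\frac32\mathcal E$. By comparing volumes, the subset has at most $3^k(k^k/k!)^{\tau/2}\le(3e^{\tau/2})^k$ points.

Partition $E$ into cells according to the point $\bar x$ of this subset nearest to $x_{B_0}$, breaking ties in a fixed order. On a cell, $h=x-\bar x$ splits along the blocks as $h=\sum_{j\ge0}h_j$, with $\|h_j\|\le\rho_02^{-\beta j}$ for all $j\ge0$.

**Step 3: truncating the Taylor tensors.** Choose $C$ in (2) so that $\rho\ge\rho_0/(1-2^{-\delta})$. Then $\|h\|\le\rho$, and Taylor's formula gives:

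$$\Big\|F(x)-\sum_{l<n}\frac1{l!}\sum_{j_1,\dots,j_l\ge0}D^lF(\bar x)[h_{j_1},\dots,h_{j_l}]\Big\|\le\frac{M_n\rho^n}{n!}.$$

Let $P$ keep only the terms with $j_1+\dots+j_l\le J$. The discarded terms of order $l$ have total norm at most:

$$\frac{M_l\rho_0^l}{l!}\sum_{j_1+\dots+j_l>J}2^{-\beta(j_1+\dots+j_l)}\le\frac{M_l\rho_0^l}{l!}\,\frac{2^{-(\beta-\delta)J}}{(1-2^{-\delta})^l}\le2^{-(\beta-\delta)J}\frac{M_l\rho^l}{l!}.$$

Hence $\|F-P\|\le\varepsilon$ on $E$.

**Step 4: counting.** Let $j(i)$ be the index of the block containing $i$, and let $w(\alpha)=\sum_i\alpha_ij(i)$ for a multi-index $\alpha$. On each cell, $P$ is a $\mathcal Y$-valued combination of the monomials $h^\alpha$ with $|\alpha|\le k$ and $w(\alpha)\le J$. Their number is at most:

$$\sum_\alpha2^{k-|\alpha|}\,2^{(1+\delta)(J-w(\alpha))}=2^{k+(1+\delta)J}\prod_i\big(1-2^{-1-(1+\delta)j(i)}\big)^{-1}\le2^{k+(1+\delta)J}\exp\Big(k\sum_{j\ge0}2^{-\delta j}\Big).$$

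We used $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ and $|B_j|\le2^jk$. Let $V$ be spanned by these monomials multiplied by the indicators of the cells. With Step 2, $\dim V\le N$. ∎

### A.2 Proof of Lemma 2

Add an independent pair $(x_{m+1},y_{m+1})$, and let $\mathbf y=(y_j)_{j\le m+1}$. By exchangeability:

$$\mathbb E\|\hat F-F\|_{L^2}^2=\frac1{m+1}\mathbb E\sum_j\|(H\mathbf y)_j-H_{jj}y_j-F(x_j)\|^2\le\frac2{m+1}\mathbb E\Big[\|H\mathbf y-\mathbf F\|^2+\sum_jH_{jj}^2\|y_j\|^2\Big].$$

Given the inputs, the first term has mean at most $\|H\mathbf F-\mathbf F\|^2+\|H\|_{\rm HS}^2$. The second has mean at most $2\|H\|_{\rm HS}^2$. ∎

### A.3 Proof of Theorem 2

Given $m+1$ points, let $H$ minimize:

$$H\mapsto\sup_{F\in\mathcal F_M}\|H\mathbf F-\mathbf F\|^2+\|H\|_{\rm HS}^2.$$

This objective is strongly convex. It is jointly continuous in $H$ and the points, because $\mathcal F_M$ is uniformly bounded and uniformly Lipschitz. The minimizer is therefore unique, continuous in the points, and equivariant. It involves neither $\mu$ nor $\Sigma$.

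Compare it with the orthogonal projection onto $\{(v(x_j))_j:v\in V\}$, where $V$ comes from Proposition 1. The objective at this projection is at most $(m+1)\varepsilon^2+\#\{j:x_j\notin E\}+N$. Lemma 2 then bounds the mean squared error by $6(\varepsilon^2+2e^{-u}+N/m)$. ∎

## Appendix B. Upper Bound for Gaussian Inputs

### B.1 Proof of Lemma 1

By monotone convergence, we may assume that $S$ has finite rank. Let $G=Sz$, with $z$ a standard Gaussian vector.

Let $U$ be a symmetric $p$-linear map with values in a Hilbert space. Expand $U[G^p]=\sum_{|\alpha|=p}\frac{p!}{\alpha!}U_\alpha z^\alpha$, where $U_\alpha$ is $U$ evaluated on $\alpha_i$ copies of each $Se_i$. Projecting onto the Hermite polynomials of degree $p$ replaces each $z^\alpha$ by the monic Hermite polynomial of index $\alpha$, whose squared norm is $\alpha!$. Therefore:

$$\mathbb E\|U[G^p]\|^2\ge\sum_{|\alpha|=p}\frac{(p!)^2}{\alpha!}\|U_\alpha\|^2=p!\sum_{i_1,\dots,i_p}\|U[Se_{i_1},\dots,Se_{i_p}]\|^2.$$

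Gaussian integration by parts gives $\mathbb E\|G\|^{2p}\le(\operatorname{Tr}S^2+2p\|S\|_{\rm op}^2)\,\mathbb E\|G\|^{2p-2}$. By induction, the left side above is at most $\|U\|_{\rm op}^2(\operatorname{Tr}S^2+2p\|S\|_{\rm op}^2)^p$.

Apply this with $p=n-1$ to $U[v_1,\dots,v_p]=T[v_1,\dots,v_p,S\,\cdot\,]$, which takes values in the Hilbert–Schmidt operators. Any bounded $A:\mathcal X\to\mathcal Y$ has rank at most $q$, so $\|AS\|_{\rm HS}^2\le\|A\|_{\rm op}^2\min(\operatorname{Tr}S^2,q\|S\|_{\rm op}^2)$. This bounds $\|U\|_{\rm op}^2$ as required. ∎

### B.2 Proof of Theorem 4

Write $F=\sum_\nu F_\nu\mathsf H_\nu(z)$ in the orthonormal Hermite basis of the variables $z_i=x^{(i)}/\sigma_i$. Fix an integer $k$ and let $\beta=(\tau-1)/2$. Set $b_i=(i/k)^\tau$ for $i\le k$ and $b_i=(i/k)^\beta$ for $i>k$. We keep the indices in:

$$I=\Big\{\nu:\ \sum_{i\le k}b_i\nu_i\le2k,\quad\sum_{i>k}\nu_i\ln(eb_i)\le4k\Big\}.$$

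**Step 1: size of $I$.** With $\theta=\max(1,2/\beta)$, summing geometric series gives:

$$|I|\le e^{2k}\prod_{i\le k}(1-e^{-b_i})^{-1}\cdot e^{4\theta k}\prod_{i>k}\big(1-(eb_i)^{-\theta}\big)^{-1}.$$

The first product is at most $\prod_{i\le k}(2/b_i)\le(2e^\tau)^k$. The second is at most $\exp\big(\frac2e\sum_{i>k}(k/i)^2\big)\le e^k$. Thus $|I|\le e^{C_0k}$ with $C_0=C_0(\tau)$.

**Step 2: weighted sums of coefficients.** We use a Hermite identity of the type found in Bachmayr et al. (2017). Associate with $\nu$ the list containing $\nu_i$ copies of each $b_i$. Its $l$-th elementary symmetric polynomial is $\mathsf e_l(\nu)=\sum_{|\alpha|=l}\binom\nu\alpha b^\alpha$.

Let $Se_i=\sqrt{b_i\lambda_i}\,e_i$. Integration by parts gives $\mathbb E\|\partial_z^\alpha F\|^2=\alpha!\sum_\nu\binom\nu\alpha\|F_\nu\|^2$. Hence, whenever $M_l<\infty$:

$$W_l:=\sum_\nu\frac{l!\,\mathsf e_l(\nu)}{k^l}\|F_\nu\|^2=k^{-l}\,\mathbb E\sum_{i_1,\dots,i_l}\|D^lF(x)[Se_{i_1},\dots,Se_{i_l}]\|^2.$$

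Here $\|S\|_{\rm op}^2\le\Lambda k^{-\tau}$, and $\operatorname{Tr}S^2\le Ck^{1-\tau}$ because $\tau-\beta>1$. By Lemma 1, for $t=C_1k^{-\tau/2}$ with $C_1=C_1(\Lambda,\tau)$ large enough:

$$W_l\le\min(1,q/k)\,4^{-l}\Big(\frac{M_lt^l}{\sqrt{l!}}\Big)^2,\qquad1\le l\le k.\tag{3}$$

**Step 3: the tail.** For $1\le n\le k$ with $M_n<\infty$, we claim that:

$$\sum_{\nu\notin I}\|F_\nu\|^2\le W_n+e^{-2k}\sum_{1\le l<n}W_l.\tag{4}$$

Suppose first that $\nu$ violates the first constraint of $I$. The entries of its list with $i\le k$ are at most $1$ and sum to more than $2k$. Choosing $n$ distinct entries one after the other gives $n!\,\mathsf e_n(\nu)\ge(2k-n)^n\ge k^n$.

Suppose next that $\nu$ violates the second constraint. Let $d=\sum_{i>k}\nu_i$, and let $g$ be the geometric mean of the corresponding $d$ entries. Then $d(1+\ln g)>4k$, and there are two cases.

- If $d\ge n$, the arithmetic–geometric mean inequality gives $\mathsf e_n(\nu)\ge\binom dng^n$. Since $d!/(d-n)!\ge(d/e)^n$ and $g\ge1+\ln g$, we get $n!\,\mathsf e_n(\nu)\ge(4k/e)^n\ge k^n$.
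- If $d<n$, then $\mathsf e_d(\nu)\ge g^d\ge e^{3k}$. Since $k^d/d!\le e^k$, we get $d!\,\mathsf e_d(\nu)\ge e^{2k}k^d$.

This proves (4).

**Step 4: tuning.** Take $k=\lfloor\ln m/(2C_0)\rfloor$, with $m$ large enough that $k\ge1$ and $M_1t\le1$. Let $n$ minimize $M_lt^l/\sqrt{l!}$ over $1\le l\le k$. By log-convexity, this sequence is at most $1$ for $l\le n$. If $n<k$, log-convexity also shows that its value at $n$ is $\varphi_M(t)$. If $n=k$, then $W_n\le4^{-k}$. So (3) and (4) give:

$$\sum_{\nu\notin I}\|F_\nu\|^2\le\min(1,q/k)\,\varphi_M(t)^2+4^{-k}+e^{-2k}.$$

Apply Lemma 2, with $H$ the orthogonal projection onto the span of the vectors $(\mathsf H_\nu(z(x_j)))_j$, $\nu\in I$. The mean squared error is at most $6\sum_{\nu\notin I}\|F_\nu\|^2+6|I|/m$, and $|I|\le\sqrt m$. ∎

## Appendix C. Lower Bounds

### C.1 Gaussian Priors

**Lemma 3.** *Let $F$ be a random operator with $\mathbb P(F\in\mathcal F)\ge0.99$. Suppose that, given the data and the learner's randomness, $F$ is Gaussian in $L^2(\mu;\mathcal Y)$ with covariance of trace $\mathcal V$. If $\mathbb P(\mathcal V\ge v)\ge1/2$, then the worst-case risk of the learner over $\mathcal F$ is at least $\sqrt{v/2}/100$.*

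*Proof.* Work conditionally, and let $Z$ be $F$ minus its mean. For any fixed $y$, one of $\|Z-y\|$ and $\|-Z-y\|$ is at least $\|Z\|$. By symmetry, $\mathbb P(\|F-\hat F\|\ge t)\ge\frac12\mathbb P(\|Z\|\ge t)$.

Since $\mathbb E\|Z\|^4\le3\mathcal V^2$, the Paley–Zygmund inequality gives $\mathbb P(\|Z\|^2\ge\mathcal V/2)\ge1/12$. Removing the conditioning, with probability at least $1/48-1/100>1/100$ we have both $F\in\mathcal F$ and an error of at least $\sqrt{v/2}$. ∎

### C.2 Proof of Theorem 3

**Step 1: a tensor product of circles.** Define:

$$\Phi(x)=\bigotimes_{i=1}^k\big(\cos(x^{(i)}/\sigma_k),\ \sin(x^{(i)}/\sigma_k)\big)\in\mathbb R^{2^k}.$$

By independence and symmetry of the coordinates, $Q=\mathbb E[\Phi\Phi^\top]$ is a tensor product of diagonal matrices with entries $(1\pm e^{-2\lambda_i/\lambda_k})/2$. Thus:

$$\operatorname{Tr}Q=1,\qquad\|Q\|_{\rm op}\le\Big(\frac{1+e^{-2}}2\Big)^k\le e^{-k/2}.$$

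A fixed complex unitary map sends $\Phi(x)$ to $2^{-k/2}(e^{\mathrm i\langle\omega,x\rangle/\sigma_k})_{\omega\in\{\pm1\}^k}$. Even moments of Rademacher sums are at most the Gaussian ones. So, for every unit vector $v$:

$$\|D^n\Phi(x)[v^n]\|^2=\sigma_k^{-2n}\,\mathbb E_\omega\langle\omega,v\rangle^{2n}\le\sigma_k^{-2n}\,2^nn!.\tag{5}$$

**Step 2: a random operator.** Let $p=\min(q,\lceil k\ln(ek)\rceil)$ and identify $\mathbb R^p$ with a subspace of $\mathcal Y$. Set $F=a\Gamma\Phi$, where $\Gamma$ is a $p\times2^k$ standard Gaussian matrix and $a>0$.

We bound $\langle y,\Gamma D^n\Phi(x)[v^n]\rangle$ uniformly over $x$ and over unit vectors $v\in\mathbb R^k$, $y\in\mathbb R^p$. The discretization is that of the Salem–Zygmund method (Kahane, 1985). Each of the following three reductions loses at most a factor $2$.

- Restrict $y$ to a $1/2$-net, of size at most $5^p$.
- For $n\ge1$, restrict $v$ to a $1/(2n)$-net, of size at most $(1+4n)^k$. This uses $|T[v^n]-T[v'^n]|\le n\|T\|_{\rm op}\|v-v'\|$ and Banach's theorem.
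- Restrict $x$ to a grid with $7k$ points per axis on the period cube $[0,2\pi\sigma_k)^k$. Modulo the period, every point is within $\sigma_k/(2\sqrt k)$ of the grid. Along any line, the function is an exponential sum with frequencies of modulus at most $\sqrt k/\sigma_k$. By Bernstein's inequality, its derivative is at most $\sqrt k/\sigma_k$ times its supremum.

For order $n$, this leaves at most $\exp(C(n+1)k\ln(ek))$ centered Gaussians, with variances bounded by (5). Take a union bound over them and over $n$, and use $n+1\le2^n$. With probability at least $0.99$:

$$\sup_x\|D^nF(x)\|_{\rm op}\le C_2\,a\sqrt{k\ln(ek)}\,(2/\sigma_k)^n\sqrt{n!}\qquad\text{for all }n\ge0,$$

where $C_2$ is universal. On this event $F\in\mathcal F_M$, provided that $a=\varphi_M(\sigma_k/2)/(C_2\sqrt{k\ln(ek)})$.

**Step 3: the posterior.** We may give the learner exact values, since it can add noise itself. Each query point is a function of the earlier answers and of independent randomness. Let $\Pi$ be the orthogonal projection onto the span of $\Phi(x_1),\dots,\Phi(x_m)$.

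By induction on the queries, the rows of $\Gamma$ are conditionally independent Gaussians with covariance $I-\Pi$. Hence:

$$\mathcal V=a^2p\operatorname{Tr}\big((I-\Pi)Q\big)\ge a^2p\,(1-me^{-k/2})\ge a^2p/2.$$

Lemma 3 concludes the proof. ∎

### C.3 Random Tensors and the Algebraic Exponent

**Lemma 4.** *If $\lambda_i\asymp i^{-\tau}$ with $\tau>1$, then for every integer $p\ge1$ there is $c>0$, independent of $m$, such that $R_m(\mathcal G_{1,L})^2\ge c\,m^{-1+p/(\tau p+1)}$.*

*Proof.* Let $F$ take its values along an eigenvector of the noise covariance, with eigenvalue $\upsilon>0$. The other components of the observations are independent noise, so the problem is scalar.

For an integer $K$, let $I_l=\{lK+1,\dots,(l+1)K\}$ for $l=1,\dots,p$. For $\mathbf i\in I_1\times\dots\times I_p$, let $\psi_{\mathbf i}(x)=e^{-\|x\|^2}\prod_lx^{(i_l)}$. With independent standard Gaussians $g_{\mathbf i}$, set:

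$$F=a\sum_{\mathbf i}g_{\mathbf i}\psi_{\mathbf i}=a\,e^{-\|x\|^2}\,T[x,\dots,x],$$

where $T$ is the $p$-linear form with entries $g_{\mathbf i}$. A $1/2$-net in each factor gives $\|T\|_{\rm op}\le C_p\sqrt K$ with probability at least $0.99$.

For a unit vector $v$, the map $\zeta\mapsto F(x+\zeta v)$ extends to an entire function. Let $x'=x+(\operatorname{Re}\zeta)v$. For $|\zeta|\le1/L$, its modulus is at most:

$$a\|T\|_{\rm op}\,e^{1/L^2}e^{-\|x'\|^2}(\|x'\|+1/L)^p\le C_{p,L}\,a\|T\|_{\rm op}.$$

Take $a=c/\sqrt K$. Cauchy's estimates then show that $F\in\mathcal G_{1,L}$ with probability at least $0.99$.

The $\psi_{\mathbf i}$ are orthogonal in $L^2(\mu)$, by symmetry under sign changes, and:

$$\|\psi_{\mathbf i}\|_{L^2}^2=\prod_i(1+4\lambda_i)^{-1/2}\prod_{l=1}^p\frac{\lambda_{i_l}}{1+4\lambda_{i_l}}\asymp K^{-\tau p}.$$

The posterior of $g$ is Gaussian with precision matrix $A=I+a^2\upsilon^{-1}\sum_j\psi(x_j)\psi(x_j)^\top$. We have $\mathbb E\operatorname{Tr}(A-I)\le CmK^{p-\tau p-1}$. This is at most $K^p/2$ for $K=\lceil(2Cm)^{1/(\tau p+1)}\rceil$.

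By Markov's inequality, $\operatorname{Tr}A\le2K^p$ with probability at least $1/2$. In that case $\operatorname{Tr}A^{-1}\ge K^{2p}/\operatorname{Tr}A\ge K^p/2$, so $\mathcal V\ge cK^{p-\tau p-1}$. Lemma 3 gives the claim. ∎

### C.4 A Hard Subgaussian Law

**Lemma 5.** *If $\lambda_i\asymp i^{-\tau}$ with $\tau>1$, and $\beta=(\tau-1)/2$, then for $\gamma>1$ and all large $m$:*

$$R_m^*(\mathcal C^s)\ge c(\ln m)^{-s\beta},\qquad R_m^*(\mathcal G_{\gamma,L})\ge\exp\Big(-C\big((\ln m)^\beta/L\big)^{1/(\gamma-1)}\Big),$$

*with $C$ independent of $L$.*

*Proof.* **Step 1: separated atoms.** Let $k=\lceil20\ln(2m)\rceil$, and draw $\omega_1,\dots,\omega_{2m}$ independently and uniformly from $\{\pm1\}^k$. By Hoeffding's inequality, their pairwise distances are all at least $\sqrt k$, except with probability at most $(2m)^2e^{-k/8}=o(1)$.

For a unit vector $v$, the variables $\exp(\langle\omega_j,v\rangle^2/100)$ have mean at most $1.02$ and are bounded by $Cm^{1/5}$. Their average exceeds $2$ with probability at most $\exp(-cm^{3/5})$. This survives a union bound over a $1/2$-net of size $5^k$.

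For large $m$, we can thus fix separated points whose uniform law satisfies $\|\langle\omega,v\rangle\|_{\psi_2}\le20$ for all unit $v$. Here $\|Z\|_{\psi_2}=\inf\{t:\mathbb Ee^{Z^2/t^2}\le2\}$. Let $\mu$ be uniform on the points $\bar x_j=\sigma_k\omega_j/15$, placed in the first $k$ coordinates. By Markov's inequality, $\mu$ is $\Sigma$-subgaussian. Its atoms are $2\rho$-separated, with $\rho=\sigma_k\sqrt k/30\asymp(\ln m)^{-\beta}$.

**Step 2: random signs.** Suppose that a scalar function $f$ obeys the derivative bounds of the class and is supported in the ball of radius $0.9\rho$. Let $y\in\mathcal Y$ be a unit vector. Then $F=\sum_j\pm f(\cdot-\bar x_j)\,y$ belongs to the class for every choice of signs.

Draw the signs uniformly. At least half of the atoms are never observed, and flipping their signs moves $F$ by at least $\sqrt2|f(0)|$ in $L^2(\mu)$. The risk is therefore at least $|f(0)|/\sqrt2$.

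For $\mathcal C^s$, take $f(x)=c\rho^s\chi(\|x\|^2/\rho^2)$, where $\chi$ is a fixed smooth function supported in $[-3/4,3/4]$ with $\chi(0)=1$.

**Step 3: Gevrey bumps.** We use the convolution construction in Hörmander (1990, Section 1.3). For $A\ge1$, let $w_j=c_\gamma A^{\gamma-1}\max(A,j)^{-\gamma}$. Choose $c_\gamma\le1$, depending only on $\gamma$, so that $\sum_{j\ge1}w_j\le1/4$. Let $\chi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with all the uniform probability densities on $[-w_j,w_j]$.

Then $\chi(0)=1$ and $\chi$ is supported in $[-3/4,3/4]$. With $\eta=A^{1-\gamma}/c_\gamma$, the inequality $\prod_{j\le l}\max(A,j)\le e^Al!$ gives:

$$|\chi^{(l)}|\le\prod_{j\le l}w_j^{-1}\le e^{\gamma A}\eta^l(l!)^\gamma.$$

Let $f_0(x)=\chi(\|x\|^2)$. For $\|x\|\le1$ and a unit vector $v$:

$$D^nf_0(x)[v^n]=\sum_{j\le n/2}\frac{n!}{(n-j)!}\binom{n-j}j(2\langle x,v\rangle)^{n-2j}\chi^{(n-j)}(\|x\|^2).$$

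We have $(n-j)!\le n!/j!$ and $\eta^{-j}\le A^{(\gamma-1)j}$. So the $j$-th term is at most $e^{\gamma A}(4\eta)^n(n!)^\gamma\,8^{-j}(A^j/j!)^{\gamma-1}$ in absolute value. Summing gives $\|D^nf_0\|_{\rm op}\le2e^{2\gamma A}(4\eta)^n(n!)^\gamma$.

Take $A=(4/(c_\gamma L\rho))^{1/(\gamma-1)}$, which is at least $1$ for large $m$. Then $f=\frac12e^{-2\gamma A}f_0(\cdot/\rho)$ obeys the bounds of $\mathcal G_{\gamma,L}$, and Step 2 applies. ∎

## Appendix D. Proofs of the Threshold and of the Rates

### D.1 Two Estimates for Gevrey Classes

For $y>0$, we have $e^{y/2}/2\le\sup_ny^n/n!\le e^y$. Let $\kappa=\gamma-1/2$. For $M_n=L^n(n!)^\gamma$, taking $y=(Lt)^{-1/\kappa}$ gives:

$$\exp\big(-\kappa(Lt)^{-1/\kappa}\big)\le\varphi_M(t)\le2^\kappa\exp\big(-\tfrac\kappa2(Lt)^{-1/\kappa}\big).\tag{6}$$

Next, assume that $\lambda_i\le\Lambda i^{-\tau}$ and $\gamma>1$. In Theorem 2, take $\delta=\beta/2$ and $u=J=k=\lfloor c\ln m\rfloor$, with $c$ small enough that $N\le\sqrt m$. Then $\rho=Ck^{-\beta}$.

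Let $n=\min(k,\lfloor(2L\rho)^{-1/(\gamma-1)}\rfloor)$. For $l\le n$, we have $M_l\rho^l/l!\le(L\rho n^{\gamma-1})^l\le2^{-l}$. So, for large $m$:

$$R_m^*(\mathcal G_{\gamma,L})\le C\exp\Big(-c\big((\ln m)^\beta/L\big)^{1/(\gamma-1)}\Big)+Cm^{-c},\tag{7}$$

with $c,C$ independent of $L$.

### D.2 Proof of Theorem 1 and Corollary 1

If (a) holds, apply (7) with $\tau=2\gamma-1$. Then $\beta=\gamma-1$, and (b) follows. Since $R_m\le R_m^*$, (b) implies (c).

Now suppose that some class $\mathcal F_M$ admits an algebraic rate under $\mathcal N(0,\Sigma)$, possibly with noiseless adaptive queries. Theorem 3 with $m=\lfloor e^{k/2}/2\rfloor$ gives, for all large $k$:

$$\varphi_M(\sigma_k/2)\le Ce^{-ck}.\tag{8}$$

For a Gevrey class, (6) and (8) force $\sigma_k^{-1/\kappa}\ge c'k$ for large $k$. This is (a), and Theorem 1 is proved.

In Corollary 1, sufficiency follows from Theorem 1 with $\gamma=(\tau+1)/2$. For necessity, note that $\varphi_M$ is nondecreasing and at most $1$. Since $\sigma_k\asymp k^{-\tau/2}$, (8) gives $\varphi_M(t)\le C\exp(-ct^{-2/\tau})$ for all $t>0$. Using $e^{-y}\le n!/y^n$, we obtain:

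$$\varphi_M(t)\le C^{n+1}(n!)^{\tau/2}t^n\qquad\text{for all }n\text{ and }t.$$

By log-convexity, $M_n/\sqrt{n!}=\sup_{t>0}\varphi_M(t)/t^n$. Hence $M_n\le C^{n+1}(n!)^{(\tau+1)/2}$, and $M_0=1$ lets us absorb the extra constant into $L^n$. ∎

### D.3 Proof of Propositions 2, 3 and 4

**Proposition 2.** The lower bound is Lemma 4 with $p$ arbitrarily large, since $\mathcal G_{1,L}\subset\mathcal G_{\gamma,L}$.

For the upper bound, let $\eta=(\tau+1)/2-\gamma>0$. For large $m$, apply Theorem 2 with:

$$u=\ln m,\qquad n=k=\Big\lceil\frac{2\ln m}{\eta\ln\ln m}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2m}\tau\Big\rceil.$$

Then $L\rho n^{\gamma-1}=(\ln m)^{-\eta+o(1)}$. The first term of $\varepsilon$ in (2) is at most $m^{-2+o(1)}$, and the sum over $l<n$ is at most $2$. Moreover $e^{Ck}=m^{o(1)}$. Using $\tau=2\beta+1$, we get $R_m^*\le m^{-(\beta-\delta)/\tau+o(1)}$. This holds for every small $\delta>0$.

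**Proposition 3.** The estimate of $R_m$ follows from (6), Theorem 4, and Theorem 3 with $k=\lceil2\ln(2m)\rceil$. The prefactor in Theorem 3 changes $\ln R_m$ by only $O(\ln\ln m)$. The estimate of $R_m^*$ follows from (7) and Lemma 5. In both cases the terms $m^{-c}$ affect only the constants, because $\gamma\ge(\tau+1)/2$ and $L\ge1$ make the two right-hand sides at most $\ln m$.

**Proposition 4.** For $\mathcal C^s$, we have $\varphi_M(t)=\sqrt{s!}\,t^s$ when $t$ is small. Theorems 3 and 4 then give the bounds on $R_m$. The lower bound on $R_m^*$ is in Lemma 5. For the upper bound, apply Theorem 2 with $n=s$, $\delta=\beta/2$ and $u=J=k=\lfloor c\ln m\rfloor$. It gives $C\rho^s+Cm^{-c}$, with $\rho\asymp(\ln m)^{-(\tau-1)/2}$. ∎
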